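# LIFTING FROM THE PLANE AND THE IMBEDDING THEOREM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Goldstine¹ derives his multiplier rule from an imbedding theorem: finitely many solutions of the linearized side condition are always the partial derivatives of a $C^1$ family of exact solutions. He assumes that the side condition can be completed, by a second operation, to one with an invertible differential. Apart from auxiliary variables, this means that its own differential is onto and has a complemented kernel. By the work of Lusternik and Graves² the multiplier rule needs no complement. We ask in which Banach spaces the imbedding theorem needs none. Since only finitely many directions are involved, one might expect a wide class.

We show that only the spaces isomorphic to Hilbert space qualify, and that two parameters suffice to exclude the others. The reason is a theorem on lifting. Let $k\ge1$ be an integer, and let $X$ be a real Banach space not isomorphic to a Hilbert space. *Then some $C^k$ function from the plane into a quotient of $X$ has no $C^k$ lift to $X$ on any open set, and for $k=1$ not even a Lipschitz lift.* The same construction gives a $C^k$ operation on $X$ whose differential is everywhere onto, with infinite-dimensional kernel, and whose level sets contain no immersed $C^k$ surface.

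This strengthens the theorem of Lindenstrauss and Tzafriri³ that such an $X$ has an uncomplemented closed subspace. In their theorem, and in the Lipschitz form which follows for separable spaces from Godefroy and Kalton,⁴ the function that fails to lift is the identity of an infinite-dimensional quotient. Our domain has the least possible dimension, since a $C^k$ function of one variable can always be lifted by applying the Bartle–Graves selection⁵ to its $k$th derivative and integrating.

That functions of two variables fail to lift through *some* quotient map is known. It follows from the theorems of Grothendieck, Henkin, and Kislyakov on spaces of smooth functions,⁶ through the connection between lifting and $\mathcal L_\infty$-spaces studied by Kaballo.⁷ We know of no earlier result of this kind for all non-Hilbertian spaces, or even for $L^p$ with $1<p<\infty$, $p\ne2$. Level sets with uncomplemented tangent spaces were considered by An and Neeb,⁸ who make them into manifolds when local parametrizations are given.

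The main step is the construction of one function of two variables whose lifts carry two kinds of information. Differences in one variable control the norms of finitely many vectors, and the derivative in the other controls their random sums. We apply it, as Lindenstrauss and Tzafriri applied their projections, to graphs in the sum of a given subspace and a Euclidean one. The last section treats a single given differential, and the extension of operators into $C^k([0,1]^2)$.

**1. Notation and known results.** All spaces are real Banach spaces, and *Hilbertian* means isomorphic to a Hilbert space. The integer $k\ge1$ is fixed throughout.

Let $\phi$ be a $C^k$ operation from an open subset of $X$ to a Banach space. A point $\bar x$ is *regular* if $d\phi(\bar x)$ is onto. We say that $\phi$ has the *$q$-parameter imbedding property* at $\bar x$ if, for all $x_1,\dots,x_q$ in the kernel of $d\phi(\bar x)$, there is a $C^k$ function $x(b)$, defined near $0$ in $\mathbb R^q$, with
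$$\phi(x(b))=\phi(\bar x),\qquad x(0)=\bar x,\qquad \partial x(0)/\partial b_i=x_i .$$

Squares are open, with sides parallel to the axes, and $S=(0,1)^2$. For a $C^{k-1}$ function $h(s,t)$ on a square, $[h]$ is the least $L\le\infty$ such that every partial derivative of order $k-1$ is $L$-Lipschitz in each variable separately. For other functions $[h]=\infty$. If $h$ is $C^k$, then $[h]$ is the supremum of the norms of its partial derivatives of order $k$.

Let $A$ be a bounded linear map of $X$ onto $Y$, and give $Y$ the quotient norm. A *lift* of $g$ is a function $h$ with $Ah=g$. A *test function* on a square is a $C^\infty$ function with compact support in that square and with values in a finite-dimensional subspace of $Y$. The *lifting constant* $\Lambda(A)\le\infty$ is the infimum of the $K$ such that every test function $g$ on $S$ has a lift on $S$ with $[h]\le K[g]$. By translation and dilation, any other square gives the same constant. We write $\Lambda(X)$ for the supremum of $\Lambda(A)$ over all quotient maps of $X$. An isomorphism $T$ changes $\Lambda(X)$ by a factor of at most $\|T\|\|T^{-1}\|$.

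For finite sequences $v=(v_m)$ of vectors and $f=(f_m)$ of functionals put $\langle f,v\rangle=\sum f_m(v_m)$ and
$$\|v\|_2^2=\sum\|v_m\|^2,\qquad r(v)^2=\mathbb E\Big\|\sum\varepsilon_mv_m\Big\|^2,\qquad \gamma(v)^2=\mathbb E\Big\|\sum\gamma_mv_m\Big\|^2,$$
where the $\varepsilon_m$ are independent symmetric signs and the $\gamma_m$ are independent standard Gaussian variables. Then $r(v)\le(\pi/2)^{1/2}\gamma(v)$. Multiplying the $v_m$ by numbers in $[-1,1]$ does not increase $r$ or $\gamma$ (the contraction principle), and $\gamma$ is unchanged when an orthogonal matrix acts on the sequence.

A space $E$ has *type 2* if $\gamma(v)\le T\|v\|_2$ for some constant $T$ and all $v$. Its *cotype 2 constant* $\kappa(E)\le\infty$ is the least $\kappa$ with $\|v\|_2\le\kappa\gamma(v)$ for all $v$. Its Banach–Mazur distance from a Hilbert space is $d(E)$. We use the following known results.⁹

I. (Dvoretzky.) Every infinite-dimensional space has subspaces $H$ of every finite dimension with $d(H)\le2$.

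II. (Mazur.) For each finite-dimensional $E\subset X$ there is a closed subspace $X'$ of finite codimension such that $\|e\|\le2\|e+x\|$ for $e\in E$, $x\in X'$.

III. (Kwapień, Pisier.) There is an absolute constant $c$ such that every finite-dimensional $E$ satisfies
$$d(E)\le c\,\kappa(E)\,\kappa(E^*)\,(1+\log d(E)).$$

IV. If $d(E)$ is bounded over the finite-dimensional subspaces $E$ of $X$, then $X$ is Hilbertian.

**2. The lifting constant.** Vectors of a quotient space can always be lifted with control of their separate norms. The first lemma says that a finite lifting constant gives control of their random sums at the same time.

LEMMA 2.1. *There is a constant $c_k$, depending only on $k$, with the following property. If $\Lambda(A)<K<\infty$ and $y_1,\dots,y_M\in Y$, there are $x_1,\dots,x_M\in X$ such that $Ax_m=y_m$ and*
$$\|x_m\|\le c_kK\|y_m\|,\qquad |\langle\xi,x\rangle|\le c_kK\,\gamma(y)\,\gamma(\xi)\tag{2.1}$$
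*for all $m$ and all $\xi_1,\dots,\xi_M\in X^*$.*

We may discard the $y_m$ that vanish and suppose $r(y)=1$. Then $0<\|y_m\|\le1$. Put $\sigma(u)=\cos(u-k\pi/2)$, so that $\sigma^{(k)}=\cos$, and fix three more $C^\infty$ functions:

- $\chi$ has compact support in $(-1,k+1)$, satisfies $|\chi|\le1$, and equals $(-1)^j$ on $[j-\frac14,j+\frac14]$ for $j=0,\dots,k$.
- $w$ has compact support in $(0,1)$, with $0\le w\le1$ and $\int w^2>\frac12$.
- $\rho$ maps the span of the $y_m$ into $[0,1]$, with $\rho(y)=1$ for $\|y\|\le3$ and $\rho(y)=0$ for $\|y\|\ge4$.

The functions $\chi$ and $w$ are chosen independently of the $y_m$.

*The test function.* Large numbers $N_1,\dots,N_M$ will be chosen in succession. Put $\delta_0=1$ and $\delta_m=\|y_m\|^{1/k}/N_m$. We first require
$$4(k+1)\delta_m\le\delta_{m-1},\qquad \int_0^1w^2\cos^2N_ms\,ds\ge\frac14,\qquad \Big|\frac{d^k}{ds^k}(w\cos N_ms)\Big|\le2N_m^k.\tag{2.2}$$
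All three conditions hold when $N_m$ is large enough.

Let $J_1,\dots,J_M$ be independent random variables, each taking the value $j\in\{0,\dots,k\}$ with probability $2^{-k}\binom kj$. Then the $\varepsilon_m=(-1)^{J_m}$ are independent symmetric signs. Put
$$\tau_m=\tfrac12+\sum_{l\le m}\delta_lJ_l,\qquad \tau=\tau_M .$$
Let $T_m$ be the set of values of $\tau_m$, and $U_m$ the union of the open intervals of radius $\delta_m/4$ about the points of $T_m$.

For $a\in T_{m-1}$ the interval $(a-\delta_m,a+(k+1)\delta_m)$ lies in the interval of $U_{m-1}$ about $a$. It contains the $k+1$ disjoint intervals of $U_m$ about the points $a+j\delta_m$. Hence the intervals of each $U_m$ are disjoint, and $\tau$ lies in the one about $\tau_m$. The function
$$\chi_m(t)=\sum_{a\in T_{m-1}}\chi\big((t-a)/\delta_m\big)$$
therefore has compact support in $U_{m-1}$, is constant on each interval of $U_m$, and satisfies $|\chi_m|\le1$ and $\chi_m(\tau)=\varepsilon_m$.

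Starting from $g_0=0$, define
$$p_m=w(s)\,\rho(\partial_s^kg_{m-1}),\qquad u_m=N_m^{-k}\,p_m\,\sigma(N_ms)\,\chi_m(t),\qquad g_m=g_{m-1}+u_my_m .$$
By induction, $g_{m-1}$ and $p_m$ are constant in $t$ on each interval of $U_{m-1}$. Derivatives of $u_m$ in $t$ thus fall only on $\chi_m$. For $i+j=k$, Leibniz's rule gives
$$\partial_s^i\partial_t^ju_m=N_m^{-j}\chi_m^{(j)}(t)\,\{p_m\sigma^{(i)}(N_ms)+e_{m,i}\},\tag{2.3}$$
where $e_{m,i}$ collects the terms in which $p_m$ is differentiated. Each such term carries a negative power of $N_m$, while $p_m$ has bounded derivatives and is determined before $N_m$ is chosen. Our last requirement on $N_m$ is that $|e_{m,i}|\le1/(16M)$ everywhere, for $0\le i\le k$. This completes the definition of the test function $g=g_M$ on $S$.

*The bound for $[g]$.* Suppose $j\ge1$. Since
$$N_m^{-j}\delta_m^{-j}\|y_m\|=\|y_m\|^{1-j/k}\le1,$$
the $m$th term of $\partial_s^i\partial_t^jg$ has norm at most $2\sup|\chi^{(j)}|$. It vanishes unless $t\in U_{m-1}\setminus U_m$. These sets are disjoint, so the whole sum obeys the same bound.

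For $j=0$ write $G_m=\partial_s^kg_m$. Then
$$G_m=G_{m-1}+\chi_m(t)\,(p_m\cos N_ms+e_{m,k})\,y_m.\tag{2.4}$$
Where $\|G_{m-1}\|<4$ we have $\|G_m\|\le5+1/M$. Elsewhere $p_m=0$, and the increment has norm at most $1/M$. Thus $\|G_m\|\le5+m/M$ by induction. Consequently $[g]\le a_k$ for a constant $a_k$ depending only on $k$.

*The effect of the cutoff.* Fix $s$ and put $W_m=w(s)\sum_{l\le m}\varepsilon_l\cos(N_ls)\,y_l$. The contraction principle gives $\mathbb E\|W_M\|^2\le1$. By Doob's inequality, $\max_m\|W_m\|\le2$ with probability at least $\frac34$. On this event we have, for every $m$,
$$p_m(s,\tau)=w(s),\qquad \|G_m(s,\tau)-W_m\|\le m/M .$$
Indeed, the inequality for $m-1$ gives $\|G_{m-1}(s,\tau)\|\le3$, hence the equality for $m$, and then (2.4) gives the inequality for $m$. Since $p_m\ge0$, it follows that
$$\mathbb E\,p_m(s,\tau)\ge\tfrac34w(s).\tag{2.5}$$

*The vectors $x_m$.* For a continuous function $h$ on $S$, scalar or vector, put
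$$L_m(h)=\mathbb E\Big[\varepsilon_m\int_0^1h(s,\tau)\Big(-\frac d{ds}\Big)^k(w\cos N_ms)\,ds\Big].$$
Now $u_l(s,\tau)$ is $\varepsilon_l$ times a function of $s,J_1,\dots,J_{l-1}$. Averaging over $J_{\max(l,m)}$ shows that $L_m(u_l)=0$ for $l\ne m$. Integration by parts, with (2.2), (2.3), and (2.5), gives
$$\theta_m:=L_m(u_m)\ge\tfrac34\cdot\tfrac14-\tfrac1{16}=\tfrac18 .$$
Thus $L_m(g)=\theta_my_m$. Take a lift $h$ of $g$ with $[h]\le a_kK$, and put $x_m=L_m(h)/\theta_m$. Then $Ax_m=y_m$.

When the $J_l$ with $l\ne m$ are held fixed, the mean of $\varepsilon_mh(s,\tau)$ is $\pm2^{-k}$ times a $k$th difference of $h$ in $t$ with step $\delta_m$. Its norm is at most $2^{-k}\delta_m^k[h]$. By (2.2),
$$\|x_m\|\le8\cdot2^{-k}\delta_m^k[h]\cdot2N_m^k\le8[h]\,\|y_m\| .$$

Finally, let $\xi_1,\dots,\xi_M$ be given, and pass to the finite-dimensional quotient of $X$ by their common kernel. The image of $h(\cdot,\tau)$ there has almost everywhere a $k$th derivative $D(s,\tau)$, of norm at most $[h]$. Integration by parts and the contraction principle give
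$$|\langle\xi,x\rangle|=\Big|\int_0^1w(s)\,\mathbb E\Big[\Big(\sum_m\varepsilon_m\theta_m^{-1}\cos(N_ms)\,\xi_m\Big)\big(D(s,\tau)\big)\Big]ds\Big|\le8[h]\,r(\xi).$$
Since $r(\xi)=r(y)r(\xi)\le\frac\pi2\gamma(y)\gamma(\xi)$, the lemma holds with $c_k=4\pi a_k$.

We next choose a Euclidean norm adapted to two given sequences. The symbol $|\cdot|$ denotes both such a norm and its dual, and $|v|_2^2=\sum|v_m|^2$.

LEMMA 2.2. *Let $v_1,\dots,v_M$ span $E$, and let $f_1,\dots,f_M$ span $E^*$. There is a Euclidean norm on $E$ for which*
$$|v|_2|f|_2\le\kappa(E)\,\|f\|_2\,\gamma(v),\qquad |v|_2|f|_2\le\kappa(E^*)\,\gamma(f)\,\|v\|_2 .$$

Write the matrix $(f_l(v_m))_{l,m}$ as $OP$, with $O$ orthogonal and $P$ positive semidefinite. For $a\in\mathbb R^M$ let $Va=\sum a_mv_m$. Since the $f_l$ span $E^*$, the maps $V$ and $P$ have the same kernel. So $|Va|^2=Pa\cdot a$ defines a Euclidean norm on $E$, and $|v|_2^2=\operatorname{tr}P$.

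If $o_l$ is the $l$th row of $O$, then $f_l(Va)=Pa\cdot o_l$. Hence $|f_l|^2\le Po_l\cdot o_l$, and $|f|_2^2\le\operatorname{tr}P$. On the other hand,
$$\operatorname{tr}P=\sum_{l,m}O_{lm}f_l(v_m)=\langle f,Ov\rangle=\langle O^{T}f,v\rangle .$$
It remains to observe that $\|Ov\|_2\le\kappa(E)\gamma(Ov)=\kappa(E)\gamma(v)$, and likewise $\|O^Tf\|_2\le\kappa(E^*)\gamma(f)$.

THEOREM 1. *Let $E$ have finite dimension $n\ge1$, and suppose that $\Lambda(E\oplus_1\ell_2^n)<K<\infty$. Then $\kappa(E)$ and $\kappa(E^*)$ are at most $4c_k^2K^2$, and*
$$d(E)\le C_kK^4\log(2K),$$
*where $C_k$ depends only on $k$.*

Put $B=c_kK$, and let $|\cdot|$ be any Euclidean norm on $E$. The space $E\times E$ with norm $\|e'\|+|e''|$ is isometric to $E\oplus_1\ell_2^n$. The map $A(e',e'')=e'+e''$ induces on $E$ a quotient norm which is at most each of the two given norms. The Gaussian average of a sequence $v$ in the quotient norm is therefore at most $\gamma(v)$ and at most $|v|_2$.

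Apply Lemma 2.1 to $v$, using the functionals $(f_m,0)$ and $(0,f_m)$ in turn. We obtain a decomposition $v=v'+v''$ such that, for every $f$,
$$\|v'\|_2\le B|v|_2,\qquad |\langle f,v'\rangle|\le B|v|_2\,\gamma(f),$$
$$|v''|_2\le B\|v\|_2,\qquad |\langle f,v''\rangle|\le B\gamma(v)\,|f|_2 .$$
Combining these crosswise gives
$$|\langle f,v\rangle|\le B\{\|f\|_2|v|_2+\gamma(v)|f|_2\},\qquad |\langle f,v\rangle|\le B\{\gamma(f)|v|_2+\|v\|_2|f|_2\}.$$
These hold for every Euclidean norm. Replace $|\cdot|$ on $E$ by $\lambda|\cdot|$, which divides the dual norm by $\lambda$, and minimize over $\lambda>0$. The result is
$$|\langle f,v\rangle|^2\le4B^2\,|v|_2|f|_2\,\min\{\|f\|_2\gamma(v),\ \gamma(f)\|v\|_2\}.$$
For spanning sequences Lemma 2.2 now yields
$$|\langle f,v\rangle|\le2B\,\kappa(E)^{1/2}\|f\|_2\,\gamma(v),\qquad |\langle f,v\rangle|\le2B\,\kappa(E^*)^{1/2}\gamma(f)\,\|v\|_2 .$$
By appending zeros and perturbing, we see that these hold for all sequences.

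Taking the supremum over $\|f\|_2\le1$ in the first inequality gives $\kappa(E)\le2B\kappa(E)^{1/2}$. As $\kappa(E)$ is finite, $\kappa(E)\le4B^2$. The second gives $\kappa(E^*)\le4B^2$ in the same way. By III, $d(E)\le16cB^4(1+\log d(E))$, and the last assertion follows because $K>1$.

**3. The characterization of Hilbertian spaces.** We now assemble finite-dimensional obstructions into a single quotient of $X$, in the manner familiar from the complemented subspace problem.³

LEMMA 3.1. *If $X$ is not Hilbertian, it has finite-dimensional subspaces $Z_n\subset F_n$, $n\ge1$, such that the quotient maps $Q_n:F_n\to F_n/Z_n$ satisfy $\Lambda(Q_n)>4^n$. They can be chosen so that the closed span $X_0$ of the $F_n$ admits projections $P_n$ onto $F_n$ with $\|P_n\|\le4$ and $P_nF_l=0$ for $l\ne n$.*

A closed subspace $X'$ of finite codimension is not Hilbertian. By IV it contains finite-dimensional subspaces $E$ with $d(E)$ arbitrarily large. By I and II it also contains a subspace $H$ with $\dim H=\dim E$, $d(H)\le2$, and $\|e\|\le2\|e+u\|$ for $e\in E$, $u\in H$. Then
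$$\|e+u\|\le\|e\|+\|u\|\le5\|e+u\|,$$
so $F=E+H$ is within distance $10$ of $E\oplus_1\ell_2^{\dim E}$. By Theorem 1, $\Lambda(F)$ can be made arbitrarily large.

Choose $F_n$ in this way inside $X_n$, where $X_1=X$ and $X_{n+1}\subset X_n$ is furnished by II for $F_1+\dots+F_n$. The projections onto these partial sums have norm at most $2$, and the $P_n$ are their differences.

THEOREM 2. *Let $k\ge1$ be an integer and let $X$ be a real Banach space which is not Hilbertian. There is a closed subspace $Z$ of $X$ with the following two properties.*

(1) *Some $C^k$ function $g:\mathbb R^2\to X/Z$ has, on no square, a lift $h$ with $[h]<\infty$.*

(2) *There is a $C^k$ operation $\phi:X\to X/Z$ whose differential at every point is onto and has infinite-dimensional kernel, and such that every $C^k$ map from an open subset of the plane into a level set of $\phi$ has rank at most one everywhere.*

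With the notation of Lemma 3.1, let $Z$ be the closed span of the $Z_n$. It is infinite-dimensional, since $\Lambda(Q_n)>1$ forces $Z_n\ne0$. Let $Q:X\to X/Z$ be the quotient map. The subspace $Y_0=QX_0$ is closed, and $Q^{-1}Y_0=X_0$. Because $Z_n\subset Z$ and $P_nZ\subset Z_n$, the formulas
$$I_nQ_n=Q\ \text{ on }F_n,\qquad R_nQ=Q_nP_n\ \text{ on }X_0$$
define bounded operators $I_n:F_n/Z_n\to Y_0$ and $R_n:Y_0\to F_n/Z_n$. Here $\|I_n\|\le1$, $R_nI_n$ is the identity, and $R_nI_l=0$ for $l\ne n$.

Consider the triples consisting of a square with rational vertices and side at most $1$, and two positive integers $i<j$. List them as $(S_n,i_n,j_n)$ so that each occurs infinitely often. Since $\Lambda(Q_n)>4^n$, there is a test function $g_n$ on $S_n$, with values in $F_n/Z_n$, such that
$$[g_n]=2^{-n-2},\qquad [h]>2^{n-2}\ \text{ for every lift }h:S_n\to F_n\text{ of }g_n.\tag{3.1}$$
Extend $g_n$ by zero. Integration across $S_n$ shows that all its partial derivatives of orders $0,\dots,k$ are bounded by $2^{-n-2}$.

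For (1) take $g=\sum I_ng_n$. A lift $h$ of $g$ on a square has its values in $X_0$. For each of the infinitely many $S_n$ contained in that square, $P_nh$ is a lift of $R_ng=g_n$. So (3.1) gives $4[h]>2^{n-2}$ for infinitely many $n$, and $[h]=\infty$.

For (2) choose $f_1,f_2,\dots$ in the unit ball of $X^*$ which separate the points of the separable space $X_0$. Put
$$\phi(x)=Qx-\sum_nI_n\,g_n\big(f_{i_n}(x),f_{j_n}(x)\big).$$
For $l\le k$ the $l$th differential of the $n$th term has norm at most $2^{l-n-2}$. Thus $\phi$ is $C^k$, and $d\phi(x)-Q$ is a compact operator of norm at most $\frac12$. Since $Q$ maps the open unit ball onto the open unit ball, successive approximation shows that $d\phi(x)$ is onto. If its kernel were finite-dimensional, it would be a Fredholm operator, and so would $Q$. This is impossible because $\dim Z=\infty$.

Suppose that $x(b)$ is a $C^k$ map into a level set, with independent partial derivatives at $b_0$, and let $\bar x=x(b_0)$. The equation $\phi(x(b))=\phi(\bar x)$ shows that $Q(x(b)-\bar x)\in Y_0$. Hence $x(b)-\bar x$ and its partial derivatives lie in $X_0$. Some pair $f_i,f_j$, with $i<j$, is then independent on the tangent plane at $b_0$. By the inverse function theorem we may change parameters so that
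$$\big(f_i(x(b)),f_j(x(b))\big)=b$$
on a neighborhood of the closure of a square $S'$ of our list. In particular $[x]<\infty$ on $S'$.

Take any $n$ with $(S_n,i_n,j_n)=(S',i,j)$. Applying $R_n$ to $\phi(x(b))-\phi(\bar x)=0$ gives
$$Q_nP_n(x(b)-\bar x)=g_n(b)-g_n\big(f_i(\bar x),f_j(\bar x)\big).$$
After the addition of a constant, $P_n(x(b)-\bar x)$ is therefore a lift $h$ of $g_n$ on $S_n$ with $[h]\le4[x]$. For large $n$ this contradicts (3.1).

THEOREM 3. *For a real Banach space $X$ and an integer $k\ge1$ the following are equivalent.*

(a) *$X$ is Hilbertian.*

(b) *Every $C^k$ operation from an open subset of $X$ to a Banach space has the $q$-parameter imbedding property, for every $q$, at each regular point.*

(c) *The same holds for $q=2$.*

(d) *Every $C^k$ function from the plane to a quotient of $X$ has a $C^k$ lift.*

(e) *Every such function has, on at least one square, a lift $h$ with $[h]<\infty$.*

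That (a) implies (b) is Goldstine's argument. If $P$ is a bounded projection onto the kernel of $d\phi(\bar x)$, then $(\phi,P)$ has a local $C^k$ inverse, and we take
$$x(b)=(\phi,P)^{-1}\Big(\phi(\bar x),\ P\bar x+\sum b_ix_i\Big).$$
Under (a) every quotient map has a bounded linear right inverse, which gives (d). Plainly (b) implies (c), and (d) implies (e). By Theorem 2, both (c) and (e) fail when (a) fails.

**4. Particular spaces and operators.** Theorem 2 applies to $\ell_p$ and $L^p[0,1]$ for $1\le p\le\infty$, $p\ne2$. It also applies to the spaces of continuous functions in which the problem of Bolza is posed. In that problem the imbedding theorem is secured by the rank condition on the differential equations, which supplies a complement.

For some differentials a complement is necessary individually, with no reference to the other quotients of $X$.

THEOREM 4. *Let $A$ be a bounded linear map of $X$ onto $Y$. Suppose that its kernel $Z$ is Hilbertian and that $Y$ has type 2. Then every $C^k$ operation $\phi:X\to Y$ with $d\phi(0)=A$ has the two-parameter imbedding property at $0$ if and only if $Z$ is complemented in $X$.*

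The sufficiency of a complement was shown in the proof of Theorem 3. For the necessity we may suppose $\dim Z\ge2$. Choose $z_1,z_2\in Z$ and $f_1,f_2\in X^*$ with $f_i(z_j)=\delta_{ij}$.

We first show that $\Lambda(A)<\infty$. Otherwise take disjoint squares $S_n\subset S$ converging to the origin, and test functions $g_n$ on them with $[g_n]=2^{-n}$, all of whose lifts have $[h]>n$. Then $g=\sum g_n$ is $C^k$, and $g$ and $dg$ vanish at $0$. The operation
$$\phi(x)=Ax-g(f_1(x),f_2(x))$$
has $d\phi(0)=A$. Imbed $z_1,z_2$ in a family, and take $(f_1(x),f_2(x))$ as its parameters. The family becomes a $C^k$ lift of $g$ near the origin, contrary to the choice of the $g_n$.

Now fix a finite $K>\Lambda(A)$, put $B=c_kK$, and let $T$ be a type 2 constant for both $Y$ and $Z$. Given a finite sequence $x$ in $X$, let $x'$ be the lift of $(Ax_m)$ furnished by Lemma 2.1. The sequence $z=x-x'$ lies in $Z$, and $\|z\|_2\le(1+B)\|x\|_2$. Hence
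$$|\langle\xi,x\rangle|\le B\gamma(Ax)\gamma(\xi)+\gamma(z)\gamma(\xi)\le(1+2B)\,T\,\|x\|_2\,\gamma(\xi)$$
for every $\xi$. Thus $\kappa(X^*)<\infty$.

Three known theorems¹⁰ finish the proof. Since neither $Z$ nor $X/Z$ contains the spaces $\ell_1^n$ uniformly, neither does $X$ (Giesy). A space which does not contain them uniformly, and whose dual has finite cotype 2 constant, has type 2 (Pisier). In a space of type 2 every Hilbertian subspace is complemented (Maurey).

In particular, the two-parameter imbedding theorem fails for some operation with differential $A$ whenever the kernel and range of $A$ are both Hilbert spaces and the kernel is uncomplemented. The quotient map of the Kalton–Peck space¹¹ onto $\ell_2$ is such an $A$.

Our last application is linear. We norm $C^k([0,1]^2)$ by the largest supremum of a partial derivative of order at most $k$.

THEOREM 5. *Let $k\ge1$ be an integer. A real Banach space $X$ is Hilbertian if and only if every compact linear operator from a closed subspace of $X$ into $C^k([0,1]^2)$ has a bounded linear extension to $X$.*

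In a Hilbertian space one extends by a projection. Suppose that $X$ is not Hilbertian. In the proof of Lemma 3.1, $F^*$ is within distance $20$ of $E^*\oplus_1\ell_2^{\dim E}$, and $d(E^*)=d(E)$. So $\Lambda(F^*)$ can also be made arbitrarily large. Every quotient map of $F^*$ is the restriction to a subspace of $F$. We may therefore choose the $F_n$, with projections $P_n$ as before, and subspaces $W_n\subset F_n$, so that the restriction maps $F_n^*\to W_n^*$ have lifting constants greater than $4^n$.

Take test functions $g_n:S\to W_n^*$ with $[g_n]=2^{-n}$, all of whose lifts have $[h]>2^n$. On the closed span of the $W_n$ define
$$(Tx)(b)=\sum_n g_n(b)(P_nx).$$
This is a norm-convergent sum of finite-rank operators into $C^k([0,1]^2)$, so $T$ is compact. If $\widetilde T$ were a bounded extension, then $h_n(b)(x)=(\widetilde Tx)(b)$, for $x\in F_n$, would define a lift of $g_n$ with $[h_n]\le\|\widetilde T\|$. This is impossible for large $n$.

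Here again two variables are needed. The space $C^k[0,1]$ is isomorphic to $C[0,1]$, and compact operators into it extend from every subspace of every Banach space.¹²

---

¹ H. H. Goldstine, *A multiplier rule in abstract spaces*, Bull. Amer. Math. Soc. 44 (1938); see assumption C and Corollary 2.4.

² L. A. Lusternik, Mat. Sbornik 41 (1934), 390–401; L. M. Graves, Duke Math. J. 17 (1950), 111–114. See also A. D. Ioffe's survey, arXiv:1505.07920.

³ J. Lindenstrauss and L. Tzafriri, *On the complemented subspaces problem*, Israel J. Math. 9 (1971), 263–269. The reduction to uniform finite-dimensional bounds goes back to W. J. Davis, D. W. Dean, and I. Singer, Israel J. Math. 6 (1968), 303–309.

⁴ G. Godefroy and N. J. Kalton, *Lipschitz-free Banach spaces*, Studia Math. 159 (2003), 121–141.

⁵ R. G. Bartle and L. M. Graves, Trans. Amer. Math. Soc. 72 (1952), 400–413: a bounded linear surjection of Banach spaces has a continuous right inverse.

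⁶ A. Grothendieck, Ann. Inst. Fourier 6 (1956), 117–120; G. M. Henkin, Mat. Sbornik 74 (1967); S. V. Kislyakov, Funct. Anal. Appl. 9 (1975), 290–294. For a quantitative Lipschitz version see A. Naor and G. Schechtman, *Planar earthmover is not in $L_1$*, arXiv:cs/0509074.

⁷ W. Kaballo, J. Reine Angew. Math. 309 (1979), 55–85.

⁸ J. An and K.-H. Neeb, *An implicit function theorem for Banach spaces and some applications*, arXiv:math/0703710, Theorem 3.6.

⁹ For I, II, and IV see F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*. Statement III combines the theorem of S. Kwapień, Studia Math. 44 (1972), 583–595, with the logarithmic bound for the $K$-convexity constant of G. Pisier, Ann. Sci. École Norm. Sup. 13 (1980), 23–43.

¹⁰ D. P. Giesy, Trans. Amer. Math. Soc. 125 (1966), 114–146; G. Pisier, Ann. of Math. 115 (1982), 375–392; B. Maurey, C. R. Acad. Sci. Paris Sér. A 279 (1974), 329–332.

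¹¹ N. J. Kalton and N. T. Peck, Trans. Amer. Math. Soc. 255 (1979), 1–30.

¹² J. Lindenstrauss, *Extension of compact operators*, Mem. Amer. Math. Soc. 48 (1964).
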